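# THE TORTOISE AMONG THE LEVERAGE POINTS: COVARIATE TAILS AND THE NUMBER OF NEWTON STEPS IN QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Since Portnoy and Koenker (1997), the iteration count of interior point methods for quantile regression has been described by rates that ignore the covariates: $n^{1/2}$ in the worst case, and $n^{1/4}$ or conjecturally $\log n$ for random data. We relate the count to the *Hirsch index* $h(n)$ of the design, roughly the largest $k$ such that $k$ rows have length at least $k$. Take iid data of fixed dimension, with a regular covariate tail and a smooth, positive response density whose scale grows like the row length, and start on the central path. A full-step Newton method then reduces the duality gap by any fixed factor in $O_p(h(n))$ steps. Conversely, suppose that one unbounded covariate accounts for a fixed share of the tail and that its coefficient has to move. Then every Newton method confined to the wide neighborhood, with a common primal and dual step length, needs order $h(n)$ steps for a large enough fixed factor. For tail index $\alpha>1$ the optimal count in this setting has exact order $n^{1/(1+\alpha)}$. When the covariates have finite variance, weighting the barrier by the row lengths reaches any fixed tolerance in $O_p(\log n)$ steps.

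## 1. INTRODUCTION

Each step of an interior point method for quantile regression is a weighted least squares fit, so the number of steps is the exchange rate between $\ell_1$ and $\ell_2$ computation. Portnoy and Koenker (1997), who cast the two as tortoise and hare, call a method an $n^a$-algorithm if it takes the duality gap from $\Delta_0$ to $\epsilon$ in $O(n^a\log(\Delta_0/\epsilon))$ steps. Their complexity theorems take $a$ as an input. The value $1/2$ is always available, by Renegar (1988). For responses with a continuous density they draw $a=1/4$ from Sonnevend, Stoer and Zhao (1991), and they find plausible the conjecture of Mizuno, Todd and Ye (1993) that $n^a$ can be replaced by $\log n$. We ask which feature of the data decides the rate.

Much is known for general linear programs. Zhao and Stoer (1993) and Monteiro and Tsuchiya (2008) relate iteration counts to the curvature integral of Sonnevend, Stoer and Zhao. The probabilistic analysis of Ye (1994) retains the factor $\sqrt n$, and Vladu (2025) reaches the exponent $1/3$ for problems built on M-matrices. Lower bounds have come from specially constructed programs. For a constant reduction of the gap, Todd and Ye (1996) obtain $n^{1/3}$ for long-step methods, and Mut and Terlaky (2014) obtain $n^{1/2-\epsilon}$ for a predictor-corrector method. Allamigeon et al. (2018, 2022) bound whole classes of methods by counting line segments, as we shall. Lee and Sidford (2019) avoid powers of $n$ by continually reweighting the barrier, at a cost of order $\sqrt p\,\log^{13}n$ linear solves per halving of the gap. We know of no matching upper and lower bounds for regression data.

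Our setting is iid data of fixed dimension, with a smooth positive response density and a central starting point. The lower bounds concern heteroscedastic data whose slopes must move during the computation. They rest on a simple fact: the fitted plane cannot jump over an observation, but must stop near each one that it passes. For a row of length $w$, "near" means within about $1/w$ in the coefficients. Thus $k$ scattered rows of length $k$ cost $k$ stops, which is how the index of Hirsch (2005) enters. The harder half of the argument shows that no more steps are needed.

The two bounds match up to constants for regular tails to which a single covariate contributes a fixed share. For other power tails they match up to a logarithmic factor. In this heteroscedastic setting, for wide-neighborhood Newton methods with the ordinary barrier, the exponent $1/4$ is unattainable when the tail index is below 3. The conjectured $\log n$ steps per fixed reduction suffice exactly when the rows have an exponential moment.

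After introducing the central path, we describe the algorithm in Section 3 and prove the upper and lower bounds in Sections 4 and 5. Section 6 gives a remedy for designs with finite variance, and Section 7 an example. The lower bounds concern a class of methods. For fixed $p$ the problem itself can be solved in linear time (Zemel, 1984).

## 2. INTRODUCTION TO THE CENTRAL PATH

Laplace fitted a line through the origin by taking a median of the slopes $y_i/x_i$ with weights $|x_i|$. The problem of Koenker and Bassett (1978) can be written in the same way. Let $x_i\in\Re^p$ have first coordinate 1, let $X$ have full rank, and put
$$w_i=|x_i|\ge1,\quad z_i=x_i/w_i,\quad \eta_i=y_i/w_i,\quad r_i(b)=y_i-x_i'b,\quad e_i(b)=\eta_i-z_i'b .$$
With $\rho_\tau(r)=r(\tau-I(r<0))$, we minimize $F(b)=\sum\rho_\tau(r_i(b))=\sum w_i\rho_\tau(e_i(b))$.

An *interior point* $\zeta=(a,s,u,v,b)$ has positive $a,s,u,v\in\Re^n$ satisfying
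$$X'a=(1-\tau)X'\mathbf 1,\qquad a+s=\mathbf 1,\qquad u-v=r(b). \tag{2.1}$$
Write $\mathbf a=(s,a)$ and $\mathbf u=(u,v)$. Operations on vectors are componentwise. The $2n$ *products* $\mathbf{au}$ are $P_i=u_is_i$ and $Q_i=v_ia_i$. Their sum is the duality gap, which bounds $F(b)-\min F$, and we denote their mean by $\bar\mu$. Any direction preserving (2.1) satisfies
$$\Delta\mathbf a'\Delta\mathbf u=0, \tag{2.2}$$
so $\bar\mu$ is affine along segments.

Every positive vector $(P,Q)$ belongs to exactly one interior point, found by maximizing $y'a+\sum(P_i\log s_i+Q_i\log a_i)$ under the first two constraints. The dependence is smooth, since the Jacobian is the nonsingular system solved in Section 3.

We allow barrier weights $\omega_i=1$ or $\omega_i=w_i$, using the second choice only for Section 6. The *central point* $\zeta(\mu)$ has $P_i=Q_i=m_i$, where $m_i=\mu\omega_i$. There $r_i/m_i=1/s_i-1/a_i$, so $a_i=\varphi(r_i/m_i)$ for an increasing function with $\varphi(-t)=1-\varphi(t)$. Hence $b(\mu)$ is the M-estimator minimizing
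$$F_\mu(b)=\sum\rho_{\tau,m_i}(r_i(b)),\qquad \rho_{\tau,m}'(r)=\varphi(r/m)-(1-\tau).$$
The second derivative of the $i$th loss is $W_i=(u_i/s_i+v_i/a_i)^{-1}$. Put $k_i=a_is_i$. At a central point $r_i=m_i(a_i-s_i)/k_i$ and $W_i=k_i^2/(m_i(a_i^2+s_i^2))$, whence
$$k_i\asymp\frac{m_i}{m_i+|r_i|},\qquad W_i\asymp\frac{m_i}{(m_i+|r_i|)^2},\qquad 1-4k_i\le \frac{W_ir_i^2}{m_i}\le1. \tag{2.3}$$

The *Newton direction* toward a target $\mathbf m$ preserves (2.1) and solves $\mathbf u\Delta\mathbf a+\mathbf a\Delta\mathbf u=\mathbf m-\mathbf{au}$. A *path* is a sequence of interior points $\zeta_0,\dots,\zeta_K$ joined by segments. We distinguish four kinds.

* A *Newton path* moves at each step a fraction $t\in(0,1]$ of the Newton direction toward $\sigma\mathbf 1$, where $0\le\sigma\le\bar\mu$. Any rule may be used to choose $t$ and $\sigma$.
* A Newton path is *$\gamma$-wide* if all products are at least $\gamma\bar\mu$ at each iterate.
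* A path, with arbitrary directions, is *$\Lambda$-bounded* if no product exceeds $\Lambda$ on any segment.
* A path is *Euclidean* if $\bar\mu$ is nonincreasing and $\|\mathbf{au}/\bar\mu-\mathbf 1\|_2\le1/2$ on every segment.

As is customary, we count steps from a central point. Since $y$ can be rescaled, we take it to be $\zeta(1)$.

## 3. AN INTERIOR POINT METHOD GUIDED BY LEVERAGE

We measure the curvature of Sonnevend, Stoer and Zhao in a mixed norm of the kind used by Lee and Sidford. The constants in this section are absolute.

For $f\in\Re^{2n}$, take the direction preserving (2.1) with $\Delta\mathbf a/\mathbf a+\Delta\mathbf u/\mathbf u=f$. Set $Af=\Delta\mathbf a/\mathbf a$ and $Bf=\Delta\mathbf u/\mathbf u$. Then $A$ and $B$ are complementary projections. Let $\Pi$ be the hat matrix of $W^{1/2}X$. Eliminating $\Delta u$ and $\Delta v$ gives
$$W^{-1/2}\Delta a=-(I-\Pi)g,\qquad g_i=W_i^{1/2}(u_if_i-v_if_{n+i}). \tag{3.1}$$
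Define
$$\lambda=\max_i\Pi_{ii}/\omega_i,\qquad \|f\|_\omega^2=\sum\omega_i(f_i^2+f_{n+i}^2),\qquad N(f)=\|f\|_\infty+\sqrt\lambda\,\|f\|_\omega .$$
We have $g_i^2\le P_if_i^2+Q_if_{n+i}^2$ and $|(\Pi g)_i|\le\Pi_{ii}^{1/2}\|g\|_2$. Also $\Delta a_i^2/W_i=P_i(Af)_i^2+Q_i(Af)_{n+i}^2$. So whenever the products lie within a factor 8 of $\mu\omega$ for some $\mu$,
$$N(Af)+N(Bf)\le CN(f). \tag{3.2}$$
Note also that $N(f\tilde f)\le\|f\|_\infty N(\tilde f)$. If $\mathbf a$ and $\mathbf u$ change by factors at most $e^t$, then $\Pi_{ii}$ changes by a factor at most $e^{4t}$, and the norm $N$ by at most $e^{2t}$.

The *curvature* at $\zeta$ is
$$\kappa=(1+N(\chi))^{1/2},\qquad \chi=A\mathbf 1\cdot B\mathbf 1 .$$
Since $A\mathbf 1+B\mathbf 1=\mathbf 1$, the entries of $A\mathbf 1$ and $B\mathbf 1$ are bounded by $1+\|\chi\|_\infty^{1/2}\le2\kappa$. We write $\kappa(\mu)$ for the curvature at $\zeta(\mu)$. With a small absolute constant $\delta$, the algorithm is this:

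```
ζ ← ζ(1)
μ ← 1
while(duality gap > ε){
    compute the leverages and the curvature κ at ζ
    μ ← μ exp(−δ/κ)
    take the full Newton step toward μω
    }
```

Each pass needs one factorization of $X'WX$ and $O(np^2)$ operations.

**Lemma 3.1.** *There is $\delta_0>0$ with the following property. Let the products of $\zeta$ lie within a factor 2 of $\mu\omega$, and obtain $\tilde\zeta$ by adding $f+\theta\mathbf 1$ to their logarithms. If $N(f)+|\theta|\kappa\le\delta_0$ at $\zeta$, then the curvatures at $\zeta$ and $\tilde\zeta$ differ by a factor at most 2.*

Proof: Put $\psi=f+\theta\mathbf 1$ and add $t\psi$ to the logarithms, for $0\le t\le1$. Let $A,B,\chi$ vary with $t$, and hold $N$ and $\kappa$ fixed at $\zeta$. The logarithms of $\mathbf a$ and $\mathbf u$ have velocities $A\psi$ and $B\psi$.

Put $\xi=A\mathbf 1$. The vectors $\mathbf a\xi$ and $\mathbf u(\mathbf 1-\xi)$ remain in the fixed subspaces of feasible $\Delta\mathbf a$ and $\Delta\mathbf u$, and so do their derivatives. This says that $B(\dot\xi+A\psi\cdot A\mathbf 1)=0$ and $A(\dot\xi-B\psi\cdot B\mathbf 1)=0$. Using $(A\mathbf 1)^2=A\mathbf 1-\chi$ and $(B\mathbf 1)^2=B\mathbf 1-\chi$, we obtain
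$$\dot\xi=A(Bf\cdot B\mathbf 1)-B(Af\cdot A\mathbf 1)+\theta(B-A)\chi,\qquad \dot\chi=(B\mathbf 1-A\mathbf 1)\,\dot\xi .$$
As long as $\mathbf a,\mathbf u$ stay within a factor 2 of their initial values and $N(\chi)\le2\kappa^2$, (3.2) yields
$$\|A\psi\|_\infty+\|B\psi\|_\infty\le C\delta_0,\qquad N(\dot\xi)\le C\delta_0\kappa,\qquad N(\dot\chi)\le C\delta_0\kappa^2 .$$
For small $\delta_0$ both conditions therefore persist until $t=1$. By then $N(\chi)$ has changed by at most $C\delta_0\kappa^2$, and the norm at $\tilde\zeta$ differs from $N$ by a factor at most $e^{C\delta_0}$. ∎

**Lemma 3.2.** *Start the algorithm at any $(\zeta,\mu_0)$ with $N(\log(\mathbf{au}/\mu_0\omega))\le\delta$. This inequality then persists with the current $\mu$, and $\mu$ falls to $\mu_1$ or below within*
$$1+C\int_{\mu_1}^{\mu_0}\kappa(\mu)\,\frac{d\mu}\mu \tag{3.3}$$
*steps. After each step the gap is $2\mu\sum\omega_i$.*

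Proof: Put $d=\log(\mathbf{au}/\mu\omega)$, $\theta=\delta/\kappa$ and $\mu^+=\mu e^{-\theta}$. The step corresponds to
$$f=e^{-\theta-d}-\mathbf 1=(e^{-\theta}-1)\mathbf 1+\tilde f,\qquad N(\tilde f)\le2\delta .$$
Thus $\|Af\|_\infty+\|Bf\|_\infty\le C\delta$, so the new point is interior. Expanding the product gives
$$N(Af\cdot Bf)\le\theta^2N(\chi)+C\theta\kappa\delta+C\delta^2\le C\delta^2 .$$
The new products are $\mu^+\omega(\mathbf 1+e^{\theta+d}Af\cdot Bf)$. Their logarithmic deviation from $\mu^+\omega$ is at most $C\delta^2\le\delta$ in the new norm, and (2.2) gives the gap.

If $2\delta\le\delta_0$, Lemma 3.1 shows that the central curvature is at least $\kappa/2$ throughout $[\mu^+,\mu]$. So every step but the last uses up at least $\delta/2$ of the integral. ∎

It remains to bound the central curvature. At $\zeta(\mu)$ let $g=W^{1/2}r$, which is the case $f=\mathbf 1$ of (3.1), and put
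$$q_i=|(\Pi g)_i|/\sqrt{m_i},\qquad M=\sum\omega_i(k_i^2+q_i^2)=\sum\omega_ik_i^2+\|\Pi g\|_2^2/\mu .$$

**Lemma 3.3.** *At a central point, $|\chi_i|+|\chi_{n+i}|\le C(k_i+q_i+q_i^2)$ and $q_i^2\le M\Pi_{ii}/\omega_i$. Consequently $\kappa(\mu)\le C(1+\sqrt{\lambda M})$.*

Proof: Since $W_i\le s_i^2/m_i$, (3.1) shows that $(A\mathbf 1)_i$ is within $q_i$ of $\xi_0=W_ir_i/s_i$. Now
$$\xi_0=\frac{a_i(a_i-s_i)}{a_i^2+s_i^2},\qquad 1-\xi_0=\frac{s_i}{a_i^2+s_i^2}.$$
Both are bounded by 2, and their product by $4k_i$. The entry $n+i$ is symmetric. The bound on $q_i$ is the Cauchy-Schwarz inequality. Hence $\|\chi\|_\infty\le C(1+\lambda M)$ and $\|\chi\|_\omega\le C(1+\sqrt{\lambda M})\sqrt M$. ∎

For $\omega=\mathbf 1$, the whole section remains valid if $\lambda$ is replaced by the constant 1. We call the resulting $\kappa$ the *Euclidean curvature*.

## 4. COMPUTATIONAL COMPLEXITY: UPPER BOUNDS

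From now on $p$ and $\tau$ are fixed, and constants may depend on them and on the distribution of the data. "With high probability" means with probability tending to 1. Conditions (A) are as follows.

**(A1)** The $(x_i,y_i)$ are iid, and $Ezz'$ is nonsingular.

**(A2)** Given $x$, the ratio $\eta=y/w$ has an everywhere positive density $f(\cdot|x)$ with Lipschitz constant $D(x)^2$, where $D\ge1$.

**(A3)** $E[D;\,w\ge t]\le T(t)$ for $t\ge1$, where $T$ is continuous and $t^\alpha T(t)$ is nonincreasing for some $\alpha>1$.

Because $f$ integrates to one, (A2) implies $f\le D$. Condition (A3) implies
$$E[Dw;\,w\ge t]\le CtT(t),\qquad \int_t^\infty T(s)\,\frac{ds}s\le T(t). \tag{4.1}$$
For $m\ge1$ define $h(m)\ge1$, and then $H(n)\ge\log n$, by
$$m\,T(h(m))=h(m),\qquad H(n)=\int_1^nh(m)\,\frac{dm}m .$$
When the scale of $y$ is proportional to $w$, we can take $D$ bounded. Then $T$ is simply a bound on the tail of the row lengths, and $h(n)$ is a population version of their Hirsch index. If $T(t)=Ct^{-\alpha}$, both $h(n)$ and $H(n)$ have order $n^{1/(1+\alpha)}$.

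**Theorem 4.1.** *Under (A), with $\omega=\mathbf 1$, the algorithm produces a $\frac12$-wide Newton path from $\zeta(1)$. It reduces the gap by any fixed factor in $O_p(h(n))$ steps. It reaches a gap $\epsilon\le1$, which may depend on $n$, in*
$$O_p\big(H(n)+\sqrt{\log n}\,\log(1/\epsilon)\big)$$
*steps.*

Proof: Appendix A supplies a threshold $\mu_*\asymp(\log n)/n$ and an event $\mathcal E$ of high probability. By Lemmas A.2 and A.3, on $\mathcal E$ we have $M\le Cn\max(\mu,\mu_*)$ for all $\mu\le1$. For $\mu_*\le\mu\le1$ we also have
$$X'WX\succeq cnI,\qquad |b(\mu)-b^{(i)}(\mu)|\le Cw_i/n, \tag{4.2}$$
where $b^{(i)}(\mu)$ is computed without observation $i$. In what follows, expectations of sample quantities are restricted to $\mathcal E$.

Fix $\mu\in[\mu_*,1]$. Put $m=n\mu$, $e_i=e_i(b(\mu))$ and
$$\ell_i=\min\{w_i,\ \mu/|e_i|,\ \sqrt m\}.$$
Since $\Pi_{ii}\le\min(1,CW_iw_i^2/n)$, (2.3) gives $M\Pi_{ii}\le C\ell_i^2$. Lemma 3.3 then shows that
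$$q_i\le C\ell_i,\qquad \kappa(\mu)\le C(1+\max_i\ell_i). \tag{4.3}$$

If $\ell_i>t\ge1$, then $t<\sqrt m$, $w_i>t$ and $|\eta_i-z_i'b^{(i)}(\mu)|\le\mu/t+Cw_i/n$. Condition on $x_i$ and on the other observations, and use $f\le D$ and (4.1). For $t<\sqrt m$ this gives
$$E\,\#\{i:\ell_i>t\}\le C\Big(\frac mt+t\Big)T(t)\le\frac{CmT(t)}t . \tag{4.4}$$
For larger $t$ the count is zero. With $h=h(m)$, integration yields
$$E\sum(\ell_i-h)_+\le CmT(h)=Ch . \tag{4.5}$$
Since $\max\ell_i\le h+\sum(\ell_i-h)_+$, we conclude that $E\kappa(\mu)\le Ch(n\mu)$.

For $\mu<\mu_*$, Lemma 3.3 and $\lambda\le1$ give $\kappa(\mu)\le C\sqrt{\log n}$. Insert these bounds in (3.3), with $\mu_1$ fixed or $\mu_1=\epsilon/2n$, and apply Markov's inequality. The path is $\frac12$-wide because at each iterate the products lie within a factor $e^\delta$ of $\mu=\bar\mu$. ∎

**Remark.** For Gaussian covariates and independent Gaussian errors, as in the simulations of Portnoy and Koenker, we may take $D=Cw$ and obtain $h(n)=O(\sqrt{\log n})$. Even the tolerance $n^{-(p+5)}$, which they use to identify the optimal vertex, is then reached in $O_p((\log n)^{3/2})$ steps. The conjectured rate would give $(\log n)^2$.

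## 5. COMPUTATIONAL COMPLEXITY: LOWER BOUNDS

Throughout this section $\omega=\mathbf 1$ and every path starts at $\zeta(1)$.

5.1. **The Fitted Plane Cannot Jump.** The following lemma uses only the four variables attached to a single observation.

**Lemma 5.1.** *(a) On a $\Lambda$-bounded path, if $r_i$ changes sign, then $|e_i(b_k)|\le8\Lambda/w_i$ at some iterate.*

*(b) A $\gamma$-wide Newton path is $\Lambda$-bounded with $\Lambda=1+1/(4\gamma)$.*

*(c) On any Newton path with all $|b_k|\le R$, where $R\ge1$, if $r_i$ changes sign, then $|e_i(b_k)|\le18R/\sqrt{w_i}$ at some iterate.*

Proof: We drop the index $i$ and mark the next iterate by $+$.

(a) Otherwise, up to symmetry, some step has $r>8\Lambda$ and $r^+<-8\Lambda$. Then $u>8\Lambda$ and $v^+>8\Lambda$, so $a^+<1/8$ and $s^+>1/2$. At the midpoint of the step $P\ge us^+/4>\Lambda$, a contradiction.

(b) By (2.2), $\bar\mu$ never increases, so $\sigma\le\bar\mu\le1$. Since $s\Delta u+u\Delta s=\sigma-P$, along the step
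$$P(t)\le P+t(\sigma-P)+t^2(\sigma-P)^2/4P .$$
If $P\ge\sigma$, this is at most $P$. If $P<\sigma$, it is at most $\sigma+\sigma^2/(4\gamma\bar\mu)\le\Lambda$. The same holds for $Q$.

(c) The Newton equations give
$$\frac{u^+}u+\frac{s^+}s=2-t+\frac{t\sigma}P,\qquad \frac{v^+}v+\frac{a^+}a=2-t+\frac{t\sigma}Q .$$
With $\xi=u^+/u$, the first gives $P^+=P\xi(2-t-\xi)+t\sigma\xi\le(1-t/2)P+t\xi$. Treating $Q$ in the same way, we obtain
$$P^+\le\max(P,2u^+/u),\qquad Q^+\le\max(Q,2a^+/a),\qquad v^+<2v+1/a .$$
Put $\rho=18R/\sqrt w$, and suppose that $|e|>\rho$ at all iterates, with $r>0$ initially. The change of sign implies $|\eta|\le R$, so always $|r|\le2Rw$.

We show by induction that $r>\rho w$, $P\le40R/\rho$ and $Q\le4$. These hold at the start. They imply $s\le P/r\le1/2$, hence $v\le8$, $Q^+\le4$ and $v^+<18$. So $r^+>-18\ge-\rho w$, which forces $r^+>\rho w$. Finally $u^+=r^++v^+\le20Rw$, so $P^+\le40R/\rho$. Thus $r$ never changes sign, a contradiction. ∎

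5.2. **Counting the Stops.** Let $\beta$ minimize $E[\rho_\tau(y-x'b)-\rho_\tau(y)]$, and define $\beta^\circ$ in the same way from $\rho_{\tau,1}$. By Lemma A.1, a path begins near $\beta^\circ$ and ends near $\beta$. Put $d=\beta^\circ-\beta$. The next conditions say that the data are heteroscedastic and that long rows lie in the way.

**(B1)** $D$ is bounded, and on each compact interval $f(\cdot|x)$ is bounded away from zero uniformly in $x$.

**(B2)** $w$ is unbounded, and $P(|z'd|\ge c_0\mid w\ge t)\ge c_0$ for some $c_0>0$ and all large $t$.

For the sharpest bound we also ask that one covariate account for a fixed share of the tail.

**(B3)** For some $j$ with $d_j\ne0$ and some $C_0$, $\ \liminf_{t\to\infty}P(\max_{l\ne j}|x_l|\le C_0\mid w\ge t)>0$.

With an intercept and one unbounded covariate, (B2) and (B3) both say only that $\beta^\circ$ and $\beta$ have different slopes.

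**Theorem 5.1.** *Assume (A), (B1) and (B2). There is $\mu_1>0$, and for each $\Lambda$ a constant $c>0$, such that the following hold for any sequence $L=L_n\to\infty$.*

*(a) If $nP(w\ge L)\ge L\log L$, then with high probability every $\Lambda$-bounded path reaching $\bar\mu\le\mu_1$ has at least $cL$ steps.*

*(b) Under (B3) it suffices that $nP(w\ge L)\ge L$.*

*(c) Both statements hold for all Newton paths, with no neighborhood restriction, if $P(w\ge L)$ is replaced by $P(w\ge L^2)$.*

Proof: By Lemma A.1, with high probability all iterates of all such paths lie in a fixed ball, and $|b_0-\beta^\circ|\le c_0/4$. If $\mu_1$ is small, also $|b_K-\beta|\le c_0/4$.

Call an observation *long* if $w\ge L$, or in case (c) if $w\ge L^2$. Call it *exposed* if in addition $|z'd|\ge c_0$ and $\eta$ lies in the middle third of the interval between $z'\beta$ and $z'\beta^\circ$. The residual of an exposed observation changes sign. By Lemma 5.1, it lies in one of the $K+1$ slabs
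$$\{(z,\eta):|\eta-z'b_k|\le C/L\}. \tag{5.1}$$

For (a), condition on the number $n_L$ of long observations, which is at least $\frac12L\log L$ with high probability. By (B1) and (B2), at least $cn_L$ of them are exposed with high probability. Any fixed slab of the form (5.1) has conditional probability at most $C/L$.

We use the relative Vapnik-Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). It implies that, for $n_L\to\infty$ iid points and a fixed VC class, with high probability every set $G$ in the class contains at most $2n_LP(G)+C\log n_L$ points. Slabs form a VC class, so
$$cn_L\le C(K+1)(n_L/L+\log n_L).$$
As $n_L/\log n_L\ge cL$, this gives $K\ge cL$.

For (b), keep only the long observations with $\max_{l\ne j}|x_l|\le C_0$. For these, $\operatorname{sgn}(x_j)z$ is within $C/L$ of the $j$th unit vector. Put $\tilde\eta=\operatorname{sgn}(x_j)\eta$, which is essentially Laplace's candidate slope. Let $J$ be the middle fifth of the interval between $\beta_j$ and $\beta_j^\circ$. We may assume $c_0\le|d_j|/2$. Then for large $L$ any such observation with $\tilde\eta\in J$ is exposed, and (5.1) gives $|\tilde\eta-b_{k,j}|\le C/L$ for some $k$.

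Cut $J$ into $\lfloor L\rfloor$ equal cells. By (B1) and (B3), each of the $n$ observations is kept and falls in a given cell with probability at least $cP(w\ge L)/L\ge c/n$. So each cell is occupied with probability at least $c$. The occupancy indicators are negatively correlated, and by Chebyshev's inequality at least $cL$ cells are occupied with high probability. One iterate serves only a bounded number of cells, so $K\ge cL$.

With the modified definition of a long observation, the same two arguments prove (c). ∎

We say that a count has *exact order* $g(n)$ if it is $O_p(g(n))$ and is at least $cg(n)$ with high probability.

**Corollary 5.1.** *Assume (A), (B1) and (B2), and fix $0<\gamma\le1/2$. Let $K_n$ be the least number of steps in a $\gamma$-wide Newton path from $\zeta(1)$ to $\bar\mu\le\mu_1$.*

*(a) If (B3) holds and $P(w\ge ct)\ge cT(t)$ for some $c>0$ and all large $t$, then $K_n$ has exact order $h(n)$.*

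*(b) Let $P(w\ge t)\asymp t^{-\alpha}$ with $\alpha>1$. The least number of such steps that reaches a fixed gap $\epsilon$ is $O_p(n^{1/(1+\alpha)})$, and is at least $c(n/\log n)^{1/(1+\alpha)}$ with high probability. Under (B3) its exact order is $n^{1/(1+\alpha)}$. Even unrestricted Newton paths need $c(n/\log n)^{1/(1+2\alpha)}$ steps with high probability.*

*(c) $K_n=O_p(\log n)$ if and only if $Ee^{cw}<\infty$ for some $c>0$.*

Proof: Theorem 4.1 gives the upper bounds, taking $T(t)=Ct^{-\alpha}$ in (b) and $T(t)=Ct^{-2}e^{-ct/2}$ in (c). For the lower bounds in (a) and (b), apply Theorem 5.1 with $L$ a small multiple of the stated rate.

If there is no exponential moment, then $\log P(w\ge t_k)=-o(t_k)$ along some sequence $t_k\to\infty$. Take $n_k=\lceil t_k^2/P(w\ge t_k)\rceil$ and $L=t_k$. Along this subsequence $K_n\ge ct_k$ with high probability, while $\log n_k=o(t_k)$. ∎

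5.3. **Where the Exponent 1/4 Belongs.** The predictor-corrector method of Mizuno, Todd and Ye starts each cycle with $\|\mathbf{au}/\bar\mu-\mathbf 1\|_2\le1/4$. It follows the Newton direction toward zero until this deviation reaches $1/2$. A full step toward $\bar\mu\mathbf 1$ then restores the bound $1/4$, as they show. A fraction $t$ of the way along that step the deviation is at most $(1-t)/2+t^2/4$, so the path is Euclidean.

**Theorem 5.2.** *Assume (A). With high probability, every Euclidean path from $\zeta(1)$ needs at least $cn^{1/4}$ steps to halve the gap. If $T(t)=Ct^{-\alpha}$ with $\alpha\ne3$, the predictor-corrector method reaches any fixed gap in $O_p(n^a)$ steps, where*
$$a=\max\Big\{\frac14,\ \frac1{1+\alpha}\Big\}.$$
*This order is exact if $\alpha>3$. For $\alpha<3$ it is exact if (B1)-(B3) hold and $P(w\ge t)\asymp t^{-\alpha}$.*

Proof: Consider a segment on which $\bar\mu$ falls from $\mu$ to $\mu^+=\mu-\theta$ within $[\frac12,1]$. The vector $\mathbf{au}-\bar\mu\mathbf 1$ is quadratic along it and has norm at most $1/2$. Its second difference gives
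$$\|\Delta\mathbf a\,\Delta\mathbf u\|_2\le4. \tag{5.2}$$
The change in $r_i/\bar\mu$ equals $(1/\mu^+-1/\mu)\,r_i(\tilde b)$ for a single vector $\tilde b$. By the uniform law of large numbers for slabs, there is $c_1>0$ such that with high probability, for every $\tilde b$, at most $n/10$ observations have $|e_i(\tilde b)|\le c_1$. Discard these. Discard also at most $n/10$ with $w_i+|y_i|>C$, and at most $n/18$ for which a product has relative deviation above $3/\sqrt n$ at either end.

At least $n/2$ observations remain. Their residuals are bounded, by Lemma A.1, so $a_i,s_i,u_i,v_i$ are bounded away from $0$ and $\infty$. At both ends,
$$\frac{r_i}{\bar\mu}=\frac1{s_i}-\frac1{a_i}+O(n^{-1/2}),\qquad \frac1{\bar\mu}=\frac1{u_i}+\frac1{v_i}+O(n^{-1/2}).$$
Both left sides change by at least $c\theta$. If $\theta\ge Cn^{-1/2}$, it follows that $|\Delta a_i|\ge c\theta$ and $|\Delta u_i|+|\Delta v_i|\ge c\theta$. Then (5.2) forces $\theta\le Cn^{-1/4}$, proving the first claim.

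For the upper bound, let $\kappa$ be the Euclidean curvature. A predictor step of length $t$ has products $\mathbf{au}(1-t+t^2\chi)$. Its deviation is at most $\frac14+\frac54t^2\kappa^2/(1-t)$, so $t\ge1/(3\kappa)$. A bounded number of applications of Lemma 3.1 shows that $\kappa$ is comparable to $\kappa(\bar\mu)$. One more shows that the step uses up a fixed amount of the integral in (3.3). Thus (3.3) bounds the number of cycles.

For $\mu\ge\mu_*$, Lemma 3.3, (4.3) and $M\le Cm$ give, on $\mathcal E$,
$$\kappa(\mu)\le C\Big\{m^{1/4}+\Big(\sum_{\ell_i>1}\min(\ell_i,h)^4\Big)^{1/4}+\sum(\ell_i-h)_+\Big\}.$$
By (4.4), the sum of fourth powers has expectation at most $Cm(1+\int_1^ht^2T(t)\,dt)$. This is $O(m)$ for $\alpha>3$ and $O(h^4)$ for $\alpha<3$. With (4.5) we get $E\kappa(\mu)\le C(n\mu)^a$. Below $\mu_*$ the curvature is again $O(\sqrt{\log n})$, and integration gives the bound. Finally, Euclidean paths are $\frac32$-bounded, so Theorem 5.1 supplies the lower bound for $\alpha<3$. ∎

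So for $\alpha>3$ the exponent $1/4$ is the price of the Euclidean neighborhood, and the method of Section 3 does strictly better.

## 6. REWEIGHTING FOR QUANTILE REGRESSION

The ordinary barrier rounds the corner of $\rho_\tau(e_i)$ over a width $\mu/w_i$, so long rows keep sharp corners. The choice $\omega_i=w_i$ gives every corner the same width. Weighted central paths are an old device, and adaptive weights are the basis of the method of Lee and Sidford. Here the weights are computed once, in $O(np)$ operations.

**Theorem 6.1.** *Assume (A1), (A2) and $E[Dw^2]<\infty$. With $\omega_i=w_i$, the algorithm started at the weighted center $\zeta(1)$ reaches a gap $\epsilon\le1$ in $O_p(\log n+\sqrt{\log n}\,\log(1/\epsilon))$ steps.*

Proof: Condition (A3) holds with $T(t)=Ct^{-2}$, and we again restrict expectations to $\mathcal E$. Put $\nu=\max(\mu,\mu_*)$ and $\nu_i=\max(\nu,w_i\mu_*)$. Lemma A.3 gives
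$$M\le Cn\nu+C\sum\frac{w_i\nu_i^2}{\nu_i^2+e_i(b(\mu))^2},\qquad |b(\mu)-b^{(i)}(\mu)|\le C\nu_i .$$
At the cost of a constant we may therefore replace $b(\mu)$ by $b^{(i)}(\mu)$ in the $i$th term. Given $x_i$ and the other observations, that term then has expectation at most $\pi D(x_i)w_i\nu_i\le\pi D(x_i)w_i^2\nu$. Hence $EM\le Cn\nu$.

For $\mu\ge\mu_*$ we have $\Pi_{ii}/w_i\le CW_iw_i/n\le C/(n\mu)$, so $E\kappa(\mu)\le C$ by Lemma 3.3. For $\mu<\mu_*$, the bound $\lambda\le1$ gives $E\kappa(\mu)\le C\sqrt{\log n}$. The gap is at most $Cn\mu$, and (3.3) completes the proof. ∎

**Remark.** For median regression the central start can be dispensed with, provided $E|y|^c<\infty$ for some $c>0$. Take $\mu_0=n(1+\max|\eta_i|)$, $b=0$, $a_i=s_i=\frac12$, and $u_i,v_i=2\mu_0w_i\pm y_i/2$. With high probability this point satisfies the hypothesis of Lemma 3.2.

For $\mu\ge1$, convexity gives $F(b(\mu)/\mu)\le F(0)+Cn$, so $|b(\mu)|\le C\mu$ by Lemma A.1. The observations with $|\eta_i|\le1$ then give $X'WX\succeq c(n/\mu)I$, whence $\lambda\le C/n$. Also $M\le2\sum w_i$ by (2.3). Thus $\kappa(\mu)\le C$, and the initial phase costs $O(\log\mu_0)=O_p(\log n)$ steps.

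## 7. AN EXAMPLE

Consider median regression in the random coefficient model
$$y=\beta_1+(\beta_2+U)x .$$
Here $x$ is symmetric and unbounded, with $|x|\ge1$. The variable $U$ is independent of $x$, has a positive Lipschitz density and median zero, and is skewed in the sense that $P(U>t)>P(U<-t)$ for all $t>0$. One example is $U=Z+(\sqrt{1+Z^2}-1)/2$ with $Z$ standard normal. Conditions (A1), (A2) and (B1) are immediate.

To check (B2) and (B3), take $\beta=0$ by equivariance. Since $(x,y)$ and $(-x,-y)$ have the same law, $\beta_1^\circ=0$. The slope score at zero is
$$E\,x\big(\varphi(xU)-\tfrac12\big)=E\,x^2\!\int_0^\infty\big[P(U>t)-P(U<-t)\big]\varphi'(|x|t)\,dt>0 .$$
So $\beta_2^\circ\ne\beta_2$, as required. Table 7.1 collects the consequences.

| tail of $x$ | best wide Newton path, to $\bar\mu\le\mu_1$ | best wide Newton path, to fixed gap | predictor-corrector, to fixed gap | weighted barrier, to fixed gap |
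|---|---|---|---|---|
| $e^{-t^2}$ | $\sqrt{\log n}$ | $O_p((\log n)^{3/2})$ | $n^{1/4}$ | $O_p(\log n)$ |
| $e^{-t}$ | $\log n$ | $O_p((\log n)^2)$ | $n^{1/4}$ | $O_p(\log n)$ |
| $t^{-\alpha},\ \alpha>3$ | $n^{1/(1+\alpha)}$ | $n^{1/(1+\alpha)}$ | $n^{1/4}$ | $O_p(\log n)$ |
| $t^{-\alpha},\ 1<\alpha<3$ | $n^{1/(1+\alpha)}$ | $n^{1/(1+\alpha)}$ | $n^{1/(1+\alpha)}$ | $O_p(\log n)$ if $\alpha>2$ |

TABLE 7.1. Numbers of steps from $\zeta(1)$ in the random coefficient model. Entries without $O_p$ are exact orders.

For $2<\alpha<3$ the covariate has finite variance and the response has a smooth conditional density, yet no wide Newton path attains the exponent $1/4$. As $\alpha\downarrow1$ the optimal exponent approaches the worst-case value $1/2$, although the problem is only to fit a straight line to iid data.

## 8. CONCLUSIONS

Long rows of the design are a familiar threat to the robustness of regression quantiles. Under the heteroscedastic conditions of Section 5 they also govern the cost of following the ordinary central path, through the Hirsch index of their lengths.

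Our results have limits. The dimension is fixed, and we have not tested the algorithm numerically. Theorem 5.1 does not apply to iid errors, for which the population slopes do not move. Nor does it cover noncentral starts, and it covers Mehrotra's corrector or unequal primal and dual steps only when the resulting path is $\Lambda$-bounded. Whether the code used in practice shows the same dependence on the tail remains open. Within these limits, the tortoise must halt at every sharp stone in his way, and a single pass over a design of finite variance is enough to round the stones off.

## APPENDIX A.

We assume (A) throughout, with either choice of $\omega$. By (4.1), $E[Dw]<\infty$.

**Lemma A.1.** *The minimizers $\beta$ and $\beta^\circ$ exist and are unique, and for $\omega=\mathbf 1$ we have $b(1)\to\beta^\circ$ in probability. For every $\Lambda,\rho>0$ there are $R\ge1$ and $\mu_1>0$ such that, with high probability,*
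$$F(b)\le F(0)+\Lambda n\ \Rightarrow\ |b|\le R,\qquad F(b)\le\min F+2n\mu_1\ \Rightarrow\ |b-\beta|\le\rho .$$

Proof: Both losses are Lipschitz, so the population criteria are finite. They are strictly convex by (A1) and the positivity of $f$. They are coercive, since their asymptotic slope in a direction $d\ne0$ is $E\rho_\tau(-x'd)>0$. The sample criteria, centered at $b=0$ and divided by $n$, converge to them pointwise almost surely, and hence by convexity uniformly on compact sets. Apply this on the sphere $|b|=R$ and on small spheres about the minimizers. Convexity extends the resulting inequalities outside the spheres. ∎

Fix $R$ so that, with high probability, $|b(\mu)|\le R$ for all $\mu\le1$. This is possible because the gap is at most $2\sum w_i$.

**Lemma A.2.** *Let $\mu_*=C_*(\log n)/n$ with $C_*$ sufficiently large, and put $\nu_i=\max(\nu,\omega_i\mu_*)$. With high probability, for all $|b|\le R+1$ and $\mu_*\le\nu\le1$,*
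$$\sum\frac\nu{\nu^2+e_i^2}\le Cn,\qquad \sum_{|e_i|\le\nu}z_iz_i'\succeq cn\nu I,\qquad \Big|\sum\frac{\omega_iz_ie_i}{\nu_i^2+e_i^2}\Big|\le Cn, \tag{A.1}$$
*where $e_i=e_i(b)$. The middle bound survives the deletion of any one observation.*

Proof: For the middle bound use the summands $z_iz_i'\nu^{-1}(1-|e_i|/\nu)_+$. The entries of all three kinds of summand are bounded by $1/\mu_*$. They have second moments at most $CE[D\omega]/\mu_*$, and are Lipschitz in $(b,\nu)$ with constant $C/\mu_*^2$.

The first mean is at most $\pi ED$. The second dominates the positive definite matrix $E[zz'\min_{|\eta|\le R+2}f(\eta|x)]$. For the third, condition on $x$. The kernel $e/(\nu_i^2+e^2)$ is odd, so by (A2) the range $|e|\le1/D$ contributes at most $2D$ to its mean. The remaining range contributes at most $D$. So the third mean is bounded by $3E[D\omega]$.

By Bernstein's inequality, an entry of a sum deviates from its mean by $c_2n$ with probability at most $2\exp(-cn\mu_*)$, for any fixed $c_2>0$ and a corresponding $c$. For large $C_*$ we may sum this over a grid of mesh $n^{-3}$, and the Lipschitz bound extends the result to all $(b,\nu)$. One deletion is harmless because $n\nu\to\infty$. ∎

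Let $\mathcal E$ be the event that (A.1) holds, $|b(\mu)|\le R$ for all $\mu\le1$, $\sum w_i\le Cn$, and $\max w_i\le c_3n$ for a sufficiently small $c_3$. Since $Ew<\infty$, it has high probability. Let $b^{(i)}(\mu)$ minimize $F_\mu$ with the $i$th term deleted, and set it to zero if the minimizer is not unique.

**Lemma A.3.** *Let $\mu\le1$ and $\nu=\max(\mu,\mu_*)$. On $\mathcal E$, for large $n$, the following hold at $\zeta(\mu)$.*

*(a) $X'WX\succeq cn(\mu/\nu)I$.*

*(b) $M\le C(n\nu+S)$, where $S=\sum\omega_i\nu_i^2/(\nu_i^2+e_i^2)$. If $\omega=\mathbf 1$, then $S\le Cn\nu$.*

*(c) $|b(\mu)-b^{(i)}(\mu)|$ is at most $Cw_i/n$ if $\mu\ge\mu_*$, and at most $C(\mu_*+w_i/n)$ otherwise.*

Proof: (a) Since $m_i/w_i\le\mu\le m_i$, (2.3) gives $W_ix_ix_i'\succeq c\mu(\mu^2+e_i^2)^{-1}z_iz_i'$. Now use the middle bound in (A.1). The same argument bounds the Hessian of $F_\mu$ throughout $|b|\le R+1$, even with one term deleted.

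(b) By (2.3), $\sum\omega_ik_i^2\le CS$. We compare $g=W^{1/2}r$ with
$$\tilde g_i=\frac{m_ie_i}{W_i^{1/2}\,w_i(\nu_i^2+e_i^2)} .$$
The vector $X'W^{1/2}\tilde g$ is $\mu$ times the third sum in (A.1). So (a) gives $\|\Pi\tilde g\|_2^2\le C\mu n\nu$.

By (2.3), both $|g_i|$ and $|\tilde g_i|$ are at most $C\sqrt{m_i}$. If $|e_i|>\nu_i$, then $m_i/|r_i|\le\nu_i/|e_i|<1$, and (2.3) gives
$$W_i^{-1/2}\le C|r_i|/\sqrt{m_i},\qquad |W_ir_i-m_i/r_i|\le Cm_i^2/r_i^2 .$$
In that case
$$|g_i-\tilde g_i|\le\frac{C|r_i|}{\sqrt{m_i}}\Big(\frac{m_i^2}{r_i^2}+\frac{m_i}{|r_i|}\cdot\frac{\nu_i^2}{\nu_i^2+e_i^2}\Big)\le C\sqrt{m_i}\,\frac{\nu_i}{|e_i|}.$$
Combining the two ranges gives $\|g-\tilde g\|_2^2\le C\mu S$, and hence $\|\Pi g\|_2^2/\mu\le C(n\nu+S)$. For $\omega=\mathbf 1$ we have $\nu_i=\nu$, and the first bound in (A.1) controls $S$.

(c) The gradient of the deleted criterion at $b(\mu)$ has norm at most $w_i$. It suffices to show that, for each unit vector $d$, its derivative in direction $d$ increases by at least $cnt$ between $b(\mu)$ and $b(\mu)+td$. We need this for $0<t\le1$ when $\mu\ge\mu_*$, and for $C\mu_*\le t\le1$ otherwise. The outward derivative is then positive on a sphere of the stated radius, which is below 1 on $\mathcal E$.

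For $\mu\ge\mu_*$ the increase follows from the Hessian bound in (a). Let $\mu<\mu_*$. The first two bounds in (A.1) show that, for some $c_1\in(0,1)$ and any admissible $b$ and $\tilde\nu$, at least $cn\tilde\nu$ observations $l\ne i$ have both $|e_l(b)|\le\tilde\nu$ and $|z_l'd|\ge c_1$. Apply this with $b=b(\mu)+td/2$ and $\tilde\nu=c_1t/4\ge\mu_*$.

For each such observation, $e_l$ has opposite signs at the two ends of the segment, with magnitude at least $\tilde\nu\ge\mu$. Thus $|r_l|\ge m_l$ at both ends, and the observation adds at least $c_1(\varphi(1)-\varphi(-1))$ to the increase. By convexity the other terms add nonnegative amounts. ∎
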